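# Limits of Counterfactual Identification: No Borel Criterion and No Algorithm for the Symmetry Group

Claude

*Autonomous unpublished manuscript*

## Abstract

In bijective causal models with covariates, counterfactuals are point identified exactly when a certain group of diffeomorphisms is trivial (Braun, Daoud and Peña, 2026). A determinant condition on the conditional densities is sufficient for this. One would like to sharpen it to a condition that is also necessary, and to compute the identified set when it fails. We show that neither is possible in general. First, for outcomes of dimension $d\ge2$ and any number $K\ge d+1$ of covariate values, the smooth positive densities with point identified counterfactuals form a complete coanalytic set. No countable combination of conditions on their values, derivatives and integrals characterises this set. This remains true when the determinant condition holds on an open dense set of probability close to one. Second, for $d\ge4$, a Gaussian latent and a binary covariate with an explicit spline posterior, it is undecidable whether the data determine the sign of a given patient's treatment effect.

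## 1 Introduction

A trial records several blood counts for each patient, together with a baseline stratum. A physician asks what counts one particular patient would have had in the other arm. Before estimating anything, we should find out whether unlimited data would settle this question. If it would not, we should report the range of answers that the data allow.

Braun et al. (2026) reduce both tasks to the study of one object, the group of diffeomorphisms that preserve the outcome distribution in every stratum. Its orbits give the possible counterfactuals. They prove that the group is trivial if a determinant built from $d+1$ conditional densities vanishes nowhere. They leave open how to compute or bound the group in other cases.

The group criterion is exact, but it quantifies over all diffeomorphisms. The determinant condition can be read off the densities, but it is only sufficient. We prove that this gap cannot be closed. Our contributions are as follows.

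- **No criterion (Section 4, Theorem 3 and Corollary 4).** Point identification is a complete coanalytic property of the densities. The quantifier over all diffeomorphisms cannot be removed, nor can it be replaced by the existence of a certificate.
- **Rigid twists (Proposition 5).** The main construction is an area-preserving map of an annulus with a dense family of periodic discs. The centres of these discs determine the powers of the map.
- **No algorithm (Section 5, Theorem 8).** Identified sets cannot be computed, or approximated from outside, even for models described by finitely many rational numbers. This answers the question of Braun et al. in the negative for $d\ge4$.

## 2 Background and Problem Setup

We recall the model and make precise what counts as a criterion.

**Notation.** We write $\mathrm{Diff}^1(\mathbb R^d)$ for the $C^1$ diffeomorphisms, $\varphi_d$ for the standard normal density, and $\mathbb T=\mathbb R/\mathbb Z$. Smooth means $C^\infty$. In the plane we use the coordinates $(\theta,r)\in\mathbb T\times(0,\infty)$ of the point $\sqrt{r/\pi}\,e^{2\pi i\theta}$, so that area is $d\theta\,dr$. For an interval $I$ and a function $\phi$, put
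$$\mathbb A_I=\{r\in I\},\qquad \tau_\phi(\theta,r)=(\theta+\phi(r),r).$$
We call $\tau_\phi$ a *twist*.

**Problem setup.** We work in the model of Braun et al. The treatment $A$ is binary, and the covariate $V$ takes the values $0,\dots,K-1$. All pairs $(a,v)$ have positive probability. The outcome is $Y=f_A(U)$, where $f_0,f_1\in\mathrm{Diff}^1(\mathbb R^d)$ and $U\perp\!\!\!\perp A\mid V$. The counterfactual map is $T=f_1\circ f_0^{-1}$. After reparametrising $U$ we may assume $f_0=\mathrm{id}$.

Let $p_v$ be the density of $Y$ given $A=0$ and $V=v$, and let $p=(p_0,\dots,p_{K-1})$.

**Definition 1 (Symmetry group).** $G(p)$ is the group of all $M\in\mathrm{Diff}^1(\mathbb R^d)$ such that $p_v(M(u))\,|\det DM(u)|=p_v(u)$ for all $u$ and $v$.

Braun et al. show that the data-consistent counterfactual maps are the maps $T\circ M$ with $M\in G(p)$. The *identified set* of an outcome $y$ is therefore $T(G(p)\cdot y)$, and point identification means $G(p)=\{\mathrm{id}\}$. They also show that $G(p)$ is trivial if
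$$\Delta_p(u):=\det\big(p_v(u)\ \ Dp_v(u)\big)_{v=0,\dots,d}\neq0\qquad\text{for all }u. \tag{1}$$

Let $\mathcal P_{d,K}$ be the space of $K$-tuples of smooth positive probability densities, with locally uniform convergence of all derivatives. It is a $G_\delta$ subset of $C^\infty(\mathbb R^d)^K$ and hence Polish. Put
$$\mathrm{ID}_{d,K}=\{p\in\mathcal P_{d,K}:G(p)=\{\mathrm{id}\}\}.$$

**Definition 2 (Borel and certifiable conditions).** A *Borel condition* is a Borel subset of $\mathcal P_{d,K}$. A *certifiable condition* is an analytic subset. This is a set $\{p:(p,z)\in B\text{ for some }z\}$, where $B$ is Borel and the certificate $z$ ranges over a Polish space.

Any condition obtained from values, derivatives, integrals and suprema over compact sets by countably many limits and logical operations is Borel. Examples are (1) and the requirement that the likelihood ratios form an injective immersion. A certifiable condition may also ask for a suitable change of coordinates or a suitable sequence of auxiliary functions.

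A set is *coanalytic* if its complement is analytic. It is *complete coanalytic* if, in addition, every coanalytic subset of $\mathbb N^{\mathbb N}$ is a continuous preimage of it. A *tree* is a non-empty set of finite sequences of natural numbers that is closed under taking initial segments. Trees carry the product topology. The trees without an infinite branch form a complete coanalytic set, which is not analytic (Kechris, 1995, Sections 27 and 32).

## 3 Related Work

**Sufficient conditions.** Condition (1) goes back to Nasr-Esfahany et al. (2023). Xi and Bloem-Reddy (2023) describe the indeterminacy of generative models by measure-preserving maps, and Shrestha and Fu (2024) remove such maps by a diversity assumption. Botvinick-Greenhouse and Yang (2026) show that more than $2d+1$ generic densities determine a diffeomorphism of a compact manifold. We know of no earlier lower bound on the complexity of an exact criterion in these models.

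**Complete procedures.** Other identification problems do have exact solutions. Shpitser and Pearl (2008) give a complete graphical algorithm for counterfactuals. Koch and Imai (2026) give a necessary and sufficient matrix condition under support restrictions. Duarte et al. (2024) compute valid bounds that converge to the sharp ones in discrete models. Our theorems rule out analogues of the last two results for continuous bijective models.

**Anti-classification.** Foreman and Weiss (2022) prove that measure isomorphism of smooth torus maps is complete analytic, and so is having a non-trivial measure-theoretic centraliser. Foreman and Gorodetski (2022) treat topological conjugacy. There the input is a dynamical system. Here it is a finite list of densities, and the dynamics must be built into them.

**Ideas we borrow.** The distinction between countable and uncountable compact sets is Hurewicz's example of a non-Borel property (Kechris, 1995, Section 27). Corner cutting is due to de Rham (1947). Periodic spots appear in Gelfreich and Turaev (2010). Our induction is in the spirit of Anosov and Katok (1970), and its conclusion resembles the trivial centralisers of Bonatti et al. (2008). Encoding the word problem in a fundamental group follows Markov (1958) and Nabutovsky and Weinberger (1996).

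## 4 No Criterion for Point Identification

We begin with the idea. Place countably many disjoint rings around the origin. Suppose the densities force every symmetry to be, on each ring, a twist $\tau_\phi$ with $\phi$ affine. Symmetries are $C^1$, so the slope $\phi'$ extends continuously to the uncovered radii.

If only countably many radii are uncovered, the slope takes countably many values and must be constant. If a Cantor set is uncovered, the slope can change like a devil's staircase, and a non-trivial symmetry becomes possible. A tree can encode which case occurs.

**Theorem 3 (Complexity of point identification).** *Let $d\ge2$ and $K\ge d+1$. Then $\mathrm{ID}_{d,K}$ is complete coanalytic. More precisely, for every $\varepsilon>0$ there is a continuous map $\mathcal T\mapsto p^{\mathcal T}$ from trees to $\mathcal P_{d,K}$ such that*

*(i) $\Delta_{p^{\mathcal T}}\ne0$ on an open dense set that has probability at least $1-\varepsilon$ under each $p^{\mathcal T}_v$;*

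*(ii) $G(p^{\mathcal T})$ is trivial if and only if $\mathcal T$ has no infinite branch.*

Under (1), identification is automatic. Under the slightly weaker condition (i), it is as complex as its definition permits. This happens already for two outcomes and three strata.

**Corollary 4 (No exact condition).** *Every certifiable condition that is sufficient for point identification fails for uncountably many identified tuples $p^{\mathcal T}$. Every Borel condition that is necessary for point identification holds for uncountably many unidentified tuples $p^{\mathcal T}$.*

The idea above meets an obstacle. A continuous density that is invariant under one affine twist of non-zero slope is rotation invariant. It is then invariant under all twists. We therefore have to perturb the twist.

A *spot* of an area-preserving map $g$ is a closed disc $D$ with the following properties.

- The discs $D,gD,\dots,g^{m-1}D$ are disjoint, $g$ is smooth on each of them, and $g^mD=D$.
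- There is a smooth chart $z:D\to\{|z|\le1\}\subset\mathbb C$ with constant Jacobian in which $g^m$ is a rotation of finite order.

The point $z=0$ is the *centre* of the spot. The $m$ discs, with the charts transported by $g$, form a *cycle*.

**Proposition 5 (Rigid twists).** *Let $I=(\alpha,\beta)$ with $0<\alpha<\beta$, let $\lambda$ be a non-constant affine function, and let $\eta>0$. There is an area-preserving $g\in\mathrm{Diff}^1(\mathbb R^2)$ with $g=\tau_\lambda$ outside $\mathbb A_I$ and $\|g-\tau_\lambda\|_{C^1}<\eta$, together with countably many disjoint cycles of spots in $\mathbb A_I$, such that*

*(i) the union of the spots is dense in $\mathbb A_I$;*

*(ii) every $C^1$ diffeomorphism of $\overline{\mathbb A}_I$ that maps each centre into the $g$-orbit of that centre equals a single power $g^n$ outside the interiors of the spots.*

We then let the likelihood ratios draw a different pattern on each cycle of spots. The next proposition marks two boundaries of Theorem 3.

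**Proposition 6 (Two Borel cases).** *The set $\mathrm{ID}_{1,K}$ is open. For any $d$ and any $\sigma$-compact set $\mathcal C\subset\mathrm{Diff}^1(\mathbb R^d)$, the set of $p$ with $G(p)\cap\mathcal C\subset\{\mathrm{id}\}$ is $G_\delta$.*

## 5 No Algorithm for Identified Sets

One might hope that the difficulty disappears for finitely described densities and smooth mechanisms. We now show that identified sets remain out of reach in that case.

**Definition 7 (Spline model).** A *rational $C^k$ spline* is a $C^k$ function on $[0,1]^d$ that is a polynomial with rational coefficients on each cell of a finite rational polyhedral subdivision. Such a spline $s$ with values in $[\frac14,\frac34]$ defines the model
$$U\sim\mathcal N(0,I_d),\qquad P(V=1\mid U)=s\big(\Phi(U_1),\dots,\Phi(U_d)\big),\qquad Y=U+Ae_1 .$$
Here $V$ is binary, $\Phi$ is the standard normal distribution function, and $A$ is an independent fair coin.

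The true effect on the first outcome is $+1$ for every patient. Consider the untreated patient with outcome $y=\Phi^{-1}(0.9)\,e_1\approx1.28\,e_1$.

We place identical patterns on two congruent loops, one through $y$ and one through $-y$. The posterior is constant in the region around the patterns. The second loop is contractible in that region, so a symmetry can exchange the loops only if the first is contractible too.

**Theorem 8 (Uncomputability).** *Let $d\ge4$ and $k\ge1$, and let $\Gamma$ be a finitely presented group. There is an algorithm that turns each word $w$ in the generators into a $C^k$ spline model in which the identified set of $y$ is*
$$\{y+e_1\}\ \text{ if }w\ne1\text{ in }\Gamma,\qquad\quad\{y+e_1,\ -y+e_1\}\ \text{ if }w=1\text{ in }\Gamma .$$
*The same holds if $\mathrm{Diff}^1(\mathbb R^d)$ is replaced by any group of homeomorphisms that contains the compactly supported smooth diffeomorphisms.*

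In the first case the patient certainly benefits. In the second, an effect of about $-1.56$ fits the data equally well.

By the Novikov–Boone theorem (Boone, 1959), we can choose $\Gamma$ with unsolvable word problem. Then no algorithm decides whether the sign of this patient's effect is identified. Nor can an algorithm produce valid bounds that converge to the sharp ones. Such bounds would eventually exclude a negative effect exactly when $w\neq1$. Since the words equal to $1$ can be enumerated, this would solve the word problem.

## 6 Discussion

Both theorems are worst-case statements about exactly known distributions. They do not limit the use of (1) where it holds. They show that a complete theory of identification must restrict the densities or the mechanisms, and that smoothness of the densities is not a sufficient restriction.

Theorem 3 uses the $C^1$ mechanisms of Braun et al. in an essential way. We do not settle the corresponding question for $C^2$ mechanisms, for analytic densities, or for tuples with $\Delta_p\ne0$ almost everywhere. Theorem 8 leaves the dimensions two and three open.

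## Appendix A. Proofs

### A.1 Proposition 5: Rigid twists

Write $\mathbb A=\mathbb A_I$. Until we pass to the limit, $g$ denotes a smooth area-preserving diffeomorphism of the plane that equals $\tau_\lambda$ outside a compact subset of $\mathbb A$. Norms and gradients always refer to the Euclidean metric of the plane.

#### A.1.1 Bands and stages

A *band* of period $m$ is an open set $B\subset\mathbb A$ such that $B,\dots,g^{m-1}B$ are disjoint and $g^mB=B$. It carries a smooth area-preserving chart $(\theta,r):B\to\mathbb T\times J$, with $J$ an open interval, in which $g^m=\tau_\rho$ and $\rho'$ has no zero. The other bands $g^iB$ of its cycle carry the transported charts.

The circles $r=\text{const}$ are the *leaves*. A leaf is *rational* if $\rho(r)$ is rational. A point is *rational* if both $\rho(r)$ and $\theta$ are rational. Rational points are periodic and dense in $B$. The *strength* of $B$ is
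$$\operatorname{str}(B)=\inf|\rho'|\cdot\inf\{\text{area of the plane enclosed by a leaf}\}.$$
It is constant along the cycle. We call $B$ *strong* if its strength is positive.

The chart preserves area, so $|\partial_\theta|=|\nabla r|$. A leaf has length $\int_0^1|\partial_\theta|\,d\theta$, and its squared length exceeds the enclosed area. Hence
$$\text{every leaf has a point with }\ |\rho'|\,|\nabla r|^2\ge\operatorname{str}(B). \tag{2}$$

Call $x$ a *$c$-point* if $\|Dg^e(x)-\mathrm{Id}\|>c$ for every integer $e\ne0$ with $g^e(x)=x$. A non-periodic point is a $c$-point for every $c$. If $x\in B$ and $g^e(x)=x$, then $e=mt$ and $Dg^e(x)-\mathrm{Id}=t\rho'\,\partial_\theta\otimes dr$. By (2), every leaf of a band of strength greater than $c$ contains a $c$-point.

**Definition 9 (Stage).** Consider a partition of $\overline{\mathbb A}$ into finitely many cycles of bands, finitely many cycles of spots, and a compact invariant set $S\supset\partial\mathbb A$, the *skeleton*. Two bands are *$c$-adjacent* if their closures share a $c$-point in $S\cap\mathbb A$. A set $S'\subset S$ is *$c$-linked* if it is covered by the closures of a family of bands that have strength greater than $c$ and are connected under $c$-adjacency.

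The map $g$ with this partition is a *stage* if

(a) $S$ is $c$-linked for some $c>0$;

(b) each band $B$ is strong or is the *collar* of a spot $D$. The latter means that $B\cup D$ is an open disc bounded by a circle of non-periodic points in $S\cap\mathbb A$, and that the part of $B$ outside any one leaf is strong.

A *cut* adds the cycle of an irrational leaf to $S$, without changing $g$ or the charts. It divides a strong band into two bands of at least the same strength, which are $c$-adjacent for all $c$. It divides a collar into a smaller collar and a strong band. By (b), this strong band is adjacent to a band of the family in (a). So a cut produces a stage, and $c$-linked sets stay $c$-linked.

#### A.1.2 Opening spots

**Lemma 10.** *Take a stage, a strong band $B$, and finitely many rational points on one leaf of $B$. Take also finitely many pairs $(S',c)$ such that $S'$ is $c$-linked. An arbitrarily $C^1$-small change of $g$ on a compact subset of the cycle of $B$ gives a stage in which*

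*(i) the skeleton contains the old one, and the old spots and the bands outside the cycle of $B$ are retained;*

*(ii) the given points have the same orbits as before and are centres of spots;*

*(iii) each $S'$ is still $c$-linked;*

*(iv) the skeleton contains a hyperbolic periodic point with its local stable and unstable curves.*

*Proof.* Any small compactly supported change of the return map on $B$ is realised by replacing $g$ with $\Psi\circ g$, where $\Psi$ is supported in $B$. The new return map then has the same expression in all the transported charts. We therefore work with the return map.

Choose $0<c^*<\operatorname{str}(B)$ larger than each of the given constants $c$ that lie below $\operatorname{str}(B)$. After translating or reflecting $r$, the given leaf is $r=0$ and $a:=\rho'(0)>0$.

*Step 1: a pendulum.* Replace $\rho$ by its tangent line on $|r|\le2\sigma$, using a cutoff at scale $\sigma$. This changes $\rho$ by $O(\sigma)$ in $C^1$. For small $\sigma$ the strength stays above $c^*$.

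Let $q$ be a common multiple of the denominators of $\rho(0)$ and of the angles of the given points. By (2) we can take $q$ so large that each band of the cycle has a point $((j+\frac12)/q,0)$ with
$$a|\nabla r|^2>c^*. \tag{3}$$
Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[-\sigma,\sigma]$ and supported in $(-2\sigma,2\sigma)$. Put
$$H(\theta,r)=\int_0^r(\rho(t)-\rho(0))\,dt-\mu\chi(r)\cos2\pi q\theta .$$
Let $\Xi$ be the time-one map of $\dot\theta=\partial_rH$, $\dot r=-\partial_\theta H$. Let $R$ be the rotation by $\rho(0)$, which commutes with this flow. The new return map is $R\Xi$. It equals $\tau_\rho$ for $|r|\ge2\sigma$ and tends to $\tau_\rho$ smoothly as $\mu\downarrow0$.

For small $\mu$, the derivative $\partial_rH$ has the sign of $r$. Moreover $\{H\le\mu\}$ lies in $|r|<\sigma$, where $H=ar^2/2-\mu\cos2\pi q\theta$. Thus $B$ splits into three parts.

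- The set $\{H>\mu\}$ consists of two annuli $B^\pm$, foliated by level curves that are graphs over $\theta$.
- The separatrix $\{H=\mu\}$ consists of the saddles $((j+\frac12)/q,0)$ and of arcs of non-periodic points.
- The set $\{H<\mu\}$ consists of $q$ open discs, the *islands*, with centres $(j/q,0)$.

Add the cycle of the separatrix to the skeleton. This gives (iv). The given points are centres of islands, and their orbits are unchanged.

*Step 2: $B^\pm$ have strength greater than $c^*$.* On the curve $H=E$, use the action $\bar r=\int r\,d\theta$ and the normalised flow time as coordinates. In these coordinates $R$ shifts the angle by an element of $q^{-1}\mathbb Z$, which is constant by continuity. So $R\Xi$ is a twist whose rotation function has derivative $d^2E/d\bar r^2$.

On a curve inside $|r|\le\sigma$ we have $r=\pm v$ with $v=\sqrt{2(E+\mu\cos2\pi q\theta)/a}$. Differentiation and Jensen's inequality give
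$$\frac{d^2E}{d\bar r^2}=a\,\frac{\int_0^1v^{-3}\,d\theta}{\big(\int_0^1v^{-1}\,d\theta\big)^3}\ge a .$$
For small $\mu$, all other curves lie in $|r|\ge\sigma/2$. There $d^2E/d\bar r^2\to\rho'$ uniformly as $\mu\to0$. This follows from the implicit function theorem, since only a compact range of curves is changed.

Every new leaf encloses some old leaf of $B$, so the infimum of the enclosed areas does not decrease. Hence $\operatorname{str}(B^\pm)>c^*$ for small $\mu$.

*Step 3: $B^+$ and $B^-$ are $c^*$-adjacent.* Their closures share a saddle $x$ that satisfies (3). At any return of $x$, the derivative is $\exp(tN)$ for a non-zero integer $t$, where
$$N(w_\theta,w_r)=(aw_r,\ 4\pi^2q^2\mu\,w_\theta).$$
We have $N^2=\nu^2\,\mathrm{Id}$ for some $\nu>0$. So $\exp(tN)=\cosh(\nu t)\,\mathrm{Id}+\nu^{-1}\sinh(\nu t)N$, and $|\nu^{-1}\sinh(\nu t)|\ge1$. For the unit vector $w=\nabla r/|\nabla r|$ we get
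$$\|\exp(tN)-\mathrm{Id}\|\ \ge\ \big|\det\big(w,(\exp(tN)-\mathrm{Id})w\big)\big|\ \ge\ |\det(w,Nw)|\ =\ a|\nabla r|^2-O(\mu).$$
This exceeds $c^*$ for small $\mu$. The same argument applies in each band of the cycle.

Since $\partial B\subset\overline{B^+}\cup\overline{B^-}$, we can replace $B$ by $B^+$ and $B^-$ in each of the given linking families. This proves (iii).

*Step 4: spots and collars.* If $q_0$ is the order of $R$, the return map of an island is $\Xi^{q_0}$. Action-angle coordinates extend smoothly over a non-degenerate minimum (Colin de Verdière and Vey, 1979). So the island has a smooth area-preserving chart $z$ onto a round disc, in which the return map is
$$z\mapsto e^{2\pi i\varrho(\pi|z|^2)}z,\qquad \varrho=\pm q_0/P(E).$$
Here $P(E)$ is the period of the pendulum. It is also the derivative of the enclosed area with respect to $E$. Hence $|\varrho'|=q_0P'(E)/P(E)^3$.

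With $\kappa=(E+\mu)/(2\mu)\in[0,1)$, the period is a positive multiple of $\sum_n\binom{2n}{n}^216^{-n}\kappa^n$. The coefficients are of order $1/(n+1)$. So $P'$ is at least a constant times $(1-\kappa)^{-1}$, while $P=O(1+|\log(1-\kappa)|)$. Thus $|\varrho'|$ is bounded away from zero on the whole island.

For small $r_0$, choose $t\in(r_0,2r_0)$ with $\varrho(t)$ rational. Choose a smooth $\psi$ with $\psi=t$ on $[0,r_0]$, $0<\psi'\le2$ on $(r_0,\infty)$, and $\psi=\mathrm{id}$ on $[3r_0,\infty)$. In each cycle of islands, replace $\varrho$ by $\varrho\circ\psi$. The difference is $O(r_0)$, has bounded derivative, and is supported in $\pi|z|^2\le3r_0$. So the map changes by $O(r_0)$ in $C^1$.

The disc $\pi|z|^2\le r_0$ is now a spot, which gives (ii). Add the cycle of one irrational circle around it to the skeleton. This divides the rest of the island into a collar and a strong band. The closure of the strong band contains the added circle and shares non-periodic points of the separatrix with $\overline{B^+}$. Hence the new skeleton is $c$-linked for some $c>0$, and we have a stage. Property (i) holds by construction. ∎

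#### A.1.3 Periodic orbits determine the powers

Let $\mathcal K(L,\delta,c)$ be the uniform closure of the set of $C^1$ diffeomorphisms $M$ of $\overline{\mathbb A}$ that satisfy
$$\|DM\|,\ \|DM^{-1}\|\le L,\qquad \|DM(x)-DM(x')\|\le\frac c{2L}\ \text{ whenever }|x-x'|\le\delta .$$
By the Arzelà–Ascoli theorem it is a compact set of homeomorphisms. Its members and their inverses are $L$-Lipschitz on balls in $\mathbb A$.

On a ball in $\mathbb A$ of diameter at most $\delta$, each member differs from a linear map by a $c/(2L)$-Lipschitz map. So its derivatives at two points of such a ball, where they exist, differ by at most $c/L$.

**Lemma 11.** *Take a stage in which $S'$ is $c$-linked. Suppose $M\in\mathcal K(L,\delta,c)$ maps each rational point of each strong band into the orbit of that point. Then $M=g^n$ on $S'$ for some $n\in\mathbb Z$.*

*Proof.* We first establish a matching rule. Suppose $M=g^n$ and $M=g^{n'}$ on two open sets whose closures share a $c$-point $x\in\mathbb A$. Then $g^{n-n'}(x)=x$. Taking limits of derivatives within the two sets gives
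$$\|Dg^{n-n'}(x)-\mathrm{Id}\|\le\|Dg^{n'}(x)^{-1}\|\,\|Dg^n(x)-Dg^{n'}(x)\|\le L\cdot c/L=c .$$
Hence $n=n'$. By this rule, it suffices to show that $M$ is a power of $g$ on each band $B$ of strength greater than $c$.

Let $B'\subset B$ be a compact annulus made of leaves. Rational points are dense, so $M(B')$ lies in the union of the disjoint compact sets $g^iB'$, $0\le i<m$. By connectedness it lies in one of them, and $i$ does not depend on $B'$.

The map $g^{-i}M$ sends each rational point into its $\tau_\rho$-orbit. By density it preserves $r$. On a leaf with $\rho=j/q$ in lowest terms, it shifts $\theta$ by an element of $q^{-1}\mathbb Z$, which is constant along the leaf by continuity. By density again, $g^{-i}M=\tau_{h\circ\rho}$ for a locally Lipschitz real function $h$ with
$$h(j/q)\in q^{-1}\mathbb Z .$$

Fix a compact interval with rational endpoints in the range of $\rho$. Interpolate $h$ linearly at the Farey fractions of a large order. Consecutive fractions $j/q<j'/q'$ satisfy $j'q-jq'=1$. The interpolating line $t\mapsto nt+k$ has $nj+kq\in\mathbb Z$ and $nj'+kq'\in\mathbb Z$, so $n$ and $k$ are integers. They are bounded independently of the order, because $h$ is Lipschitz on the interval.

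Letting the order grow, we see that the graph of $h$ over the interval lies in finitely many integer lines. So $h$ is piecewise affine there, with finitely many pieces. On a piece $nt+k$ we have $M=g^{i+mn}$. Adjacent pieces meet in a leaf, and this leaf contains a $c$-point. The matching rule shows that all the exponents agree. ∎

#### A.1.4 The induction

*Proof of Proposition 5.* Start with $\tau_\lambda$, the single band $\mathbb A$, and the skeleton $\partial\mathbb A$. Apply Lemma 10 once to obtain stage 1. We construct further stages with skeletons $S_1\subset S_2\subset\cdots$, and we keep the sum of all $C^1$ changes below $\eta$.

At stage $j$, fix $c_j>0$ such that $S_j$ is $c_j$-linked. By Lemma 10(iii) we can maintain this at all later stages. The map never changes again on $S_j$ or on an existing spot.

Let $x_*$ be a saddle in $S_1$. Let $F_L$ be the set of $n$ for which $g^n|_{S_1}$ is $L$-Lipschitz near $x_*$. This set is finite by Lemma 10(iv).

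We carry out the following countably many tasks, one per stage.

*One task for each ball $W\subset\mathbb A$ with rational centre and radius.* If $W$ lies in a spot, do nothing. Otherwise $W$ meets a band, because the skeleton is nowhere dense. Choose a rational point $x\in W$ of this band. Cut along an irrational leaf that meets $W$ and is enclosed by the leaf of $x$. Now $x$ lies in a strong band, and Lemma 10 makes it a centre. Afterwards $W$ meets both a spot and the skeleton.

*One task for each triple $(j,L,l)$ of positive integers, carried out after stage $j$.* Consider the compact set
$$\mathcal K'=\Big\{M\in\mathcal K(L,1/l,c_j):\ \sup_{S_j}|M-g^n|\ge1/l\ \text{ for all }n\in F_L\Big\}.$$
No $M\in\mathcal K'$ equals a power of $g$ on $S_j$, since the exponent would belong to $F_L$. By Lemma 11, each $M\in\mathcal K'$ therefore moves some rational point of a strong band off its finite orbit. This is an open condition on $M$. So finitely many rational points serve for all of $\mathcal K'$.

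Make cuts so that each cycle of bands meets the orbits of these points in at most one cycle of leaves. Then use Lemma 10 to turn them all into centres, with their orbits unchanged.

*The limit.* The maps converge in $C^1$. The limit $g$ has Jacobian one and equals $\tau_\lambda$ outside $\mathbb A$. It is a proper local diffeomorphism of the plane, hence a diffeomorphism. The tasks of the first kind give (i). They also show that the closure of $\bigcup_jS_j$ contains every point of $\overline{\mathbb A}$ outside the interiors of the spots.

Let $M$ be as in (ii), and choose an integer $L$ that bounds $\|DM^{\pm1}\|$. Fix $j$. As $DM$ is uniformly continuous, $M\in\mathcal K(L,1/l,c_j)$ for all large $l$. The task $(j,L,l)$ ensures that $M\notin\mathcal K'$. Since $F_L$ is finite, $M=g^n$ on $S_j$ for some $n$. The set $S_1$ contains a non-periodic point, so $n$ does not depend on $j$. Continuity gives (ii). ∎

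### A.2 Theorem 3: Complexity of point identification

Give $\mathrm{Diff}^1(\mathbb R^d)$ the Polish topology of locally uniform convergence of $M$, $M^{-1}$ and their derivatives. The pairs $(p,M)$ with $M\in G(p)$ form a closed set. Removing $M=\mathrm{id}$ and projecting shows that $\mathrm{ID}_{d,K}$ is coanalytic. It remains to construct $p^{\mathcal T}$.

**Step 1: lattices of affine functions.** Put $\lambda_1(r)=r$ and $\lambda_m=\lambda_{m-1}/m^2+1/m$. Let $\Lambda_m=\mathbb Z\lambda_m+\mathbb Z$. These lattices increase, because $\lambda_{m-1}=m^2\lambda_m-m$.

The lattice $\Lambda_m$ has the basis $\lambda_m$ and $m\lambda_m-1=\lambda_{m-1}/m$, and both tend to zero. So $\Lambda=\bigcup_m\Lambda_m$ is dense in the space of affine functions. Every twist by an element of $\Lambda_m$ is a power of $\tau_{\lambda_m}$.

**Step 2: cutting corners.** For each finite sequence $s$ we define a continuous piecewise affine function $\phi_s$ on $[1,4]$, with pieces in $\Lambda$ and a finite set $C_s$ of corners. We also define a finite union $J_s$ of closed intervals with $C_s\subset\operatorname{int}J_s$. Start with
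$$\phi_\emptyset(r)=\min\{1,\max\{0,r-2\}\},\qquad J_\emptyset=[1,4].$$

To obtain $\phi_{si}$ for $i\in\mathbb N$, replace the graph of $\phi_s$ by a chord on a short interval around each corner. Since $\Lambda$ is dense, we can arrange the following.

- Each chord lies in $\Lambda$, and its slope is in the middle third between the two adjacent slopes.
- The intervals lie in $\operatorname{int}J_s$, and those of different corners are disjoint.
- As $i$ grows, both endpoints of each interval converge strictly monotonically to its corner.

Let $J_{si}$ consist of small closed intervals around the points of $C_{si}$. Choose the sets $J_{si}$ pairwise disjoint, contained in $\operatorname{int}J_s\setminus C_s$, and with $\sum_i|J_{si}|\le|J_s|/2$. As $i\to\infty$ they accumulate only at $C_s$, and they approach each corner from both sides.

The slope jumps of $\phi_s$ are at most $(2/3)^{|s|}$, and so is $\|\phi_{si}'-\phi_s'\|_\infty$. Along any $\xi\in\mathbb N^{\mathbb N}$, the right derivatives therefore converge uniformly to a continuous function. The limit $\phi_\xi$ is $C^1$, and
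$$\phi_\xi=\phi_s\ \text{ outside }J_s\quad\text{for every initial segment }s\text{ of }\xi. \tag{4}$$
It equals $0$ near $r=1$ and $1$ near $r=4$. We extend it by these constants.

**Step 3: rings.** The *gaps* of $s$ are the components of the open set $\operatorname{int}J_s\setminus(C_s\cup\bigcup_iJ_{si})$. The *plugs* of $s\ne\emptyset$ are the components of $\operatorname{int}J_s$. For a tree $\mathcal T$, call the following intervals *active*:

- the gaps of each $s\in\mathcal T$;
- the plugs of each $s\notin\mathcal T$ whose parent lies in $\mathcal T$.

Active intervals are pairwise disjoint. Let $Z_{\mathcal T}$ be their complement in $[1,4]$.

Suppose $r\in Z_{\mathcal T}$ is neither a corner of any $\phi_s$ nor a boundary point of any $J_s$. If $r\in J_s$ with $s\in\mathcal T$, then $r\in J_{si}$ for some $si\in\mathcal T$. So $r$ determines an infinite branch. It follows that $Z_{\mathcal T}$ always has measure zero, and that it is countable if $\mathcal T$ has no infinite branch.

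*Claim.* For each gap or plug $I$ there is a finite set $\mathcal E_I\subset\Lambda$ with the following property. If $I$ is active for a tree with branch $\xi$, then $\phi_\xi$ agrees on $I$ with a member of $\mathcal E_I$.

To prove this, let $I$ belong to $s$. Let $t$ be the longest common initial segment of $s$ and $\xi$, and let $j$ be the next entry of $\xi$. If $t=s$, then $s$ is in the tree, so $I$ is a gap of $t$. Otherwise $I\subset J_{ti}$ for some $i\ne j$. In both cases $I$ is disjoint from $J_{tj}$ and has positive distance from $C_t$.

By (4), $\phi_\xi=\phi_{tj}$ on $I$, and this function has no corner in $I$. For all large $j$ it equals $\phi_t$ on $I$. Since $s$ has finitely many initial segments, the claim follows.

Enumerate all gaps and plugs as $I_1,I_2,\dots$. For $I=I_k$, choose $m$ with $\mathcal E_I\subset\Lambda_m$ and put $\lambda_I=\lambda_m$. Apply Proposition 5 to $I$ and $\lambda_I$. Take the resulting map $g_I$ so close to $\tau_{\lambda_I}$ that
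$$\|g_I^n-\tau_{\lambda_I}^n\|_{C^1}\le2^{-k} \tag{5}$$
for the finitely many $n$ such that $n\lambda_I+\mathbb Z$ meets $\mathcal E_I$. None of these choices depends on $\mathcal T$.

**Step 4: densities.** Let $\Omega$ be the open disc $\{r<R\}$, where $R>4$. For a cycle $\gamma$ of spots whose return rotation has order $Q$, define
$$b_\gamma=e^{-1/(1-|z|^2)}\,\big(1,\ \operatorname{Re}z^Q+\operatorname{Im}z^{2Q}\big)$$
on the interior of each of its discs, and $b_\gamma=0$ elsewhere. This $\mathbb R^2$-valued pattern is smooth and invariant under the corresponding $g_I$.

We use two further patterns. On the inner disc $\{r<1\}$ we take the same formula with $Q=1$. On the outer ring $\{4<r<R\}$ we take $e^{-1/(r-4)}(1,\cos2\pi\theta+\sin4\pi\theta)$.

Enumerate all patterns as $b_1,b_2,\dots$. Choose weights $\epsilon_k>0$ such that $\|\epsilon_kb_k\|_{C^k(\Omega)}\le2^{-k}$ and the first components of the $\epsilon_kb_k$ have pairwise distinct suprema. Let $F_{\mathcal T}$ be the sum of $\epsilon_kb_k$ over the inner pattern, the outer pattern, and the patterns of all active intervals. Whether a term is present depends on at most two nodes of the tree. So $\mathcal T\mapsto F_{\mathcal T}\in C^\infty(\Omega,\mathbb R^2)$ is continuous.

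The radial diffeomorphism $\Theta:\mathbb R^2\to\Omega$ given by $r=R(1-e^{-|x|^2/2})$ takes $\varphi_2$ to the uniform density. Put
$$w(u)=\big(F_{\mathcal T}(\Theta(u_1,u_2)),\,u_3,\dots,u_d\big)\in\mathbb R^d .$$
Let $p_v^{\mathcal T}\propto\varphi_d\,e^{w_v}$ for $1\le v\le d$, and let $p_v^{\mathcal T}=\varphi_d$ for the other $v$. This tuple depends continuously on $\mathcal T$.

The determinant $\Delta_{p^{\mathcal T}}$ is a positive function times $\det Dw$. In each pattern, the first component is radial with non-zero radial derivative. The second is a non-constant trigonometric polynomial on each circle. So $\det DF_{\mathcal T}\ne0$ almost everywhere on the spots of the active intervals, the inner disc and the outer ring. Together these sets are dense in $\Omega$. The last two have probability at least $1-3e^2/R$ under each $p_v^{\mathcal T}$, since $|F_{\mathcal T}|\le1$. This proves (i) for large $R$.

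A diffeomorphism lies in $G(p^{\mathcal T})$ if and only if it preserves $\varphi_d(u)\,du$ and the function $w$. Such a map fixes $u_3,\dots,u_d$. On each planar slice it preserves $\varphi_2(x)\,dx$ and $F_{\mathcal T}\circ\Theta$. Conversely, a planar map with these two properties extends by the identity in the other coordinates. It therefore remains to prove the following.

*There is an area-preserving $C^1$ diffeomorphism $M\ne\mathrm{id}$ of $\Omega$ with $F_{\mathcal T}\circ M=F_{\mathcal T}$ if and only if $\mathcal T$ has an infinite branch.*

**Step 5: a branch gives a symmetry.** Let $\xi$ be a branch. By the claim, on each active ring we have $\tau_{\phi_\xi}=\tau_{\lambda_I}^{n_I}$ for an exponent $n_I$ covered by (5). Define
$$M=\tau_{\phi_\xi}+\sum_{I\text{ active}}\big(g_I^{n_I}-\tau_{\lambda_I}^{n_I}\big).$$
The series converges in $C^1$. Each summand vanishes, with its derivative, outside $\mathbb A_I$. So $M=g_I^{n_I}$ on each active ring, and $M$ agrees with $\tau_{\phi_\xi}$ to first order elsewhere.

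Hence $M$ is a $C^1$ bijection with Jacobian one, and it preserves $F_{\mathcal T}$. Since $\phi_\xi$ is not constant and the active intervals are dense, some $n_I$ is non-zero. Then $DM\ne\mathrm{Id}$ on $\partial\mathbb A_I$.

**Step 6: without a branch there is no symmetry.** We first note that each pattern is rigid. An area-preserving $C^1$ diffeomorphism of a disc that preserves its pattern must preserve $|z|$. Its Jacobian is $\pm1$, so it acts on $\vartheta=\arg z$ by $\vartheta\mapsto\alpha(|z|)\pm\vartheta$. It also preserves $\cos Q\vartheta+|z|^Q\sin2Q\vartheta$. The first harmonic forces $Q\alpha\in2\pi\mathbb Z$, and the second then forces the plus sign. By continuity the map is a rotation by a fixed multiple of $2\pi/Q$. The same argument applies to the outer ring with $Q=1$.

Now let $\mathcal T$ have no infinite branch, and let $M$ preserve area and $F_{\mathcal T}$. Then $M$ permutes the components of the set where the first component of $F_{\mathcal T}$ is positive. These are the inner disc, the outer ring and the interiors of the spots. The suprema are distinct, so $M$ preserves the inner disc, the outer ring and each cycle of spots. It maps centres to centres. By rigidity it is the identity on the inner disc and on the outer ring.

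Let $I$ be active. By Proposition 5(i), $M$ preserves $\overline{\mathbb A}_I$. By Proposition 5(ii), it equals some $g_I^{n_I}$ outside the interiors of the spots. On each spot, $g_I^{-n_I}M$ is a rotation that fixes the boundary, so it is the identity. Thus $M=g_I^{n_I}$ on all of $\overline{\mathbb A}_I$.

For $r\in Z_{\mathcal T}$, let $\psi(r)$ be the $r$-derivative of the angular component of $M$ at $(0,r)$. This function is continuous. At both endpoints of an active interval $I$ it equals $n_I\lambda_I'$, because $g_I$ agrees with $\tau_{\lambda_I}$ to first order on $\partial\mathbb A_I$. Extending $\psi$ by these constants gives a continuous function on $[1,4]$.

The set $Z_{\mathcal T}$ is countable, so this function has countable range and is constant. Since $\psi(1)=0$, every $n_I$ is zero. Hence $M$ is the identity on a dense set, and therefore everywhere. ∎

### A.3 Corollary 4 and Proposition 6

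*Proof of Corollary 4.* Suppose there were only countably many exceptions. Adding them to the sufficient condition, or removing them from the necessary one, gives an analytic set. Its preimage under $\mathcal T\mapsto p^{\mathcal T}$ is analytic. By Theorem 3, this preimage is the set of trees without an infinite branch, which is not analytic. ∎

*Proof of Proposition 6.* Let $d=1$, and let $F_v$ be the distribution function of $p_v$. A symmetry is monotone, so the only non-trivial candidate is $M_p=F_0^{-1}\circ(1-F_0)$. It is a symmetry if and only if $F_v\circ M_p=1-F_v$ for all $v$. By Scheffé's lemma, convergence in $\mathcal P_{1,K}$ implies uniform convergence of the $F_v$. So this condition is closed.

For the second statement, write $\mathcal C\setminus\{\mathrm{id}\}$ as a countable union of compact sets. The relation $M\in G(p)$ is closed, so its projection along each of these compact sets is closed. ∎

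### A.4 Theorem 8: Uncomputability

We use four classical facts.

1. A finite 2-complex is homotopy equivalent to a compact polyhedron in $\mathbb R^4$ (Stallings; see Dranišnikov and Repovš, 1993).
2. In a manifold of dimension at least four, homotopic smooth embeddings of a finite union of circles are related by a compactly supported ambient isotopy. Closed tubular neighbourhoods with homotopic framings are also ambient isotopic (Hirsch, 1976, Chapters 4 and 8).
3. A diffeomorphism of the cube that is the identity near the boundary is a uniform limit of piecewise linear (PL) homeomorphisms (Whitehead, 1940). After perturbing vertices, these may be taken rational.
4. Suppose two smooth volume forms on a connected manifold differ by a compactly supported form of integral zero. Then a compactly supported diffeomorphism takes one to the other (Moser, 1965).

Apply $\Phi$ in each coordinate and write $\square=(0,1)^d$. The symmetries become the volume-preserving maps $M$ of $\square$ with $s\circ M=s$. The points $y$ and $-y$ become $x=(0.9,\frac12,\dots,\frac12)$ and $x'=x-0.8e_1$. A prime will always denote translation by $-0.8e_1$.

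**Step 1: fixed ingredients.** Choose a small round circle $C$ through $x$ and a thin closed tube $Q$ around it. Choose a rational polyhedron $P\supset Q$ inside a slightly larger tube. We take this larger tube and its translate to be disjoint and contained in $\square$. Let $\ell$ be a rational polygonal loop that is homotopic to $C$ in $P$.

Let $b:[0,1]^d\to[0,1]$ be a rational $C^k$ spline that is supported in $\operatorname{int}Q$, is positive on $C$, and has its unique maximum at $x$. To obtain it, take a polynomial bump on a small rational box centred at $x$. Then add small multiples of bumps on finitely many boxes that avoid $x$ and cover the rest of $C$.

Apply fact 1 to a presentation complex of $\Gamma$, perturb the vertices, and take a regular neighbourhood in $\mathbb R^d$. This gives a compact rational polyhedron $X\subset\square$ whose interior $N$ is connected and has fundamental group $\Gamma$. Fix rational polygonal loops in $N$ for the generators. Each word $w$ is then an explicit loop.

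**Step 2: the algorithm.** We need a rational PL homeomorphism $h$ of $[0,1]^d$ such that

- $h(P\cup P')\subset N$;
- $h(\ell)$ is freely homotopic to $w$ in $N$;
- $h(\ell')$ is null-homotopic in $N$.

Such a map exists. Choose disjoint smooth embedded loops in $N$ that represent $w$ and $1$. By fact 2, a compactly supported diffeomorphism of $\square$ takes $C$ and $C'$ to these loops. Precompose it with one that fixes $C$ and $C'$ and shrinks $P$ and $P'$ towards them. The result has the three properties. They persist under small uniform perturbations, so fact 3 gives $h$.

The two homotopies can also be taken rational and PL. Whether given rational PL maps meet all these requirements is decidable. An exhaustive search therefore finds $h$ and halts.

Put $N_w=h^{-1}(N)$. Compute a rational triangulation of the cube in which $h^{-1}(X)$ is a subcomplex. On each $d$-simplex not in $h^{-1}(X)$, let $o$ be the $(k+1)$-th power of the product of the barycentric coordinates. Put $o=0$ elsewhere. The algorithm outputs
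$$s_w=\tfrac12+\tfrac14\,(b+b'-o).$$
This is a rational $C^k$ spline with values in $[\frac14,\frac34]$. The interior of $\{s_w\ge\frac12\}$ is $N_w$, and the maximisers of $s_w$ are exactly $x$ and $x'$. So every symmetry preserves $N_w$, and the orbit of $x$ is $\{x\}$ or $\{x,x'\}$.

**Step 3: if $x'$ is in the orbit, then $w=1$.** Let $M$ be any homeomorphism with $s_w\circ M=s_w$ and $M(x)=x'$. The component of $\{s_w>\frac12\}$ through $x$ contains $C$, and the one through $x'$ lies in $Q'$. Hence $M(C)\subset Q'$.

All loops in $Q'$ are null-homotopic in $N_w$. Since $M$ is a homeomorphism of $N_w$, the loop $C$ is null-homotopic too. This means $w=1$.

**Step 4: if $w=1$, then $x'$ is in the orbit.** Both circles are now null-homotopic in the connected manifold $N_w$. By fact 2, there is a compactly supported isotopy of $N_w$ whose end map $\Psi$ exchanges $C$ and $C'$ by the two translations.

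Along each circle, the isotopy contracts the loop $D\Psi$ in $GL^+(d)$. The map $\pi_1GL^+(d-1)\to\pi_1GL^+(d)$ is injective for $d\ge4$. So the normal framing induced by $\Psi$ is homotopic to the one induced by the translation. By fact 2 again, we may assume that $\Psi$ exchanges $Q$ and $Q'$ by the translations.

Let $Q_0\subset\operatorname{int}Q$ be a thinner closed tube that contains the support of $b$. The manifold $N_w\setminus(Q_0\cup Q_0')$ is connected, and $s_w=\frac12$ on it. The form $\Psi^*dx-dx$ has compact support in this manifold and has integral zero. Fact 4 corrects $\Psi$ to a volume-preserving map $M$ without changing it on $Q_0\cup Q_0'$.

Extended by the identity, $M$ is a compactly supported smooth diffeomorphism of $\square$. It preserves $s_w$ and sends $x$ to $x'$. Returning to the original coordinates and applying $T(u)=u+e_1$ gives the identified sets in the theorem. ∎
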